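# Linear Arrangement above the Triangle and Max Cut Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quilliot and Rebaine bounded the optimum of the *Linear Arrangement* Problem (LAP) from below by the number of triangles plus one *Max Cut* term per vertex. We show that LAP is tractable near this bound when each term is capped. If the cap is $h$ and the optimum exceeds the capped bound by at most $k$, then an optimal arrangement of any $n$-vertex graph can be computed in time $2^{O(\sqrt k+h\log(h+1))}n^{O(1)}$. Without the cap, deciding whether the bound is attained is NP-hard, even for interval graphs. We also answer their question about *Max Cut* on complements of interval graphs: it has no polynomial time algorithm unless FPT = W[1].**

## I. Introduction

Let $G=(X,E)$ be a simple graph with $n$ vertices. The *Linear Arrangement* Problem asks for an ordering $\sigma:X\to\{1,\dots,n\}$ of minimum total edge length. Following Quilliot and Rebaine [1], we subtract $|E|$ and set

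$$BG(G,\sigma)=\sum_{xy\in E}\big(|\sigma(x)-\sigma(y)|-1\big),\qquad LAP(G)=\min_\sigma BG(G,\sigma).$$

The problem is NP-hard [2], even for interval graphs [3], and is polynomial for unit interval graphs [4]. Gutin, Rafiey, Szeider and Yeo [5] decide whether $LAP(G)\le k$ in time $O(n+|E|+5.88^k)$, and the survey [6] asks for a faster algorithm. This parameter is small only for very sparse graphs.

A lower bound which suits dense graphs was given in [1] (see also [7]). Let $Tr(G)$ be the number of triangles. Let $H(x)$ be the complement of the graph induced by the neighbours of $x$, and let $V(x)$ be the number of edges that a maximum cut of $H(x)$ leaves uncut. Then

$$LAP(G)\ge LB(G)=Tr(G)+\sum_x V(x).$$

Quilliot and Rebaine observe that this bound is often tight, and build a branch and bound method on it. Two questions arise. Is LAP easy when the bound is nearly tight? Can the bound be computed efficiently for interval graphs? The second amounts to *Max Cut* on complements of interval graphs, which they state as open. (For interval graphs themselves, *Max Cut* is NP-complete [8].)

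For an integer $h\ge0$, define the *capped bound*

$$LB_h(G)=Tr(G)+\sum_x\min(V(x),h).$$

Our main result, Theorem 3, solves LAP in time $2^{O(\sqrt k+h\log(h+1))}n^{O(1)}$ on every graph with $LAP(G)\le LB_h(G)+k$. Already for $h=0$, the parameter is never larger than that of [5], and it vanishes on all unit interval graphs, where that of [5] can be cubic in $n$.

The algorithm uses dynamic programming over a short list of cuts, as Fomin and Pilipczuk [9] do for semi-complete digraphs, and iterative compression [10]. The main new ingredient is Theorem 1: in a connected graph without twins, one spanning tree is short in all good orderings at once. It can be seen as a robust counterpart of Roberts' theorem [11] that a connected unit interval graph without twins has only one compatible ordering, up to reversal.

Section II introduces tame orderings. Section III builds the tree, Section IV lists the cuts, and Section V gives the algorithm. Section VI treats the uncapped bound on interval graphs: deciding whether it is attained is NP-hard, and it cannot be computed in polynomial time unless FPT = W[1].

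## II. Notations, definitions, tame orderings

We write $N[x]$ for the set made of $x$ and its neighbours. Distinct vertices $x,y$ are *twins* if $N[x]=N[y]$. A graph is *reduced* if it is connected and has no twins. A *prefix* of an ordering is the set of its first $i$ vertices, for some $0\le i\le n$. A *gap* is the place between two consecutive vertices.

As in [1], a *fork* is an induced path on three vertices, and its *root* is the vertex of degree two. An *anti-fork* is a triple which induces exactly one edge, and its *root* is the isolated vertex. A triple is *bad* for $\sigma$ if it is not a triangle and its first and last vertices are adjacent. Thus a fork is bad when its root is not in the middle, and an anti-fork is bad when its root is in the middle.

Let $Fk(x,\sigma)$ count the bad forks with root $x$, and let $AFk(\sigma)$ count the bad anti-forks. Since $BG$ counts the triples whose first and last vertices are adjacent, we have the identity of [1]:

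$$BG(G,\sigma)=Tr(G)+\sum_xFk(x,\sigma)+AFk(\sigma).\tag{E1}$$

The position of $x$ defines a cut of $H(x)$ with $Fk(x,\sigma)$ uncut edges, so $Fk(x,\sigma)\ge V(x)$.

Fix integers $h,k\ge1$ and set $q=h+k$. We call $\sigma$ *tame* if

$$AFk(\sigma)+\sum_x\max\big(0,Fk(x,\sigma)-h\big)\le k.\tag{E2}$$

The restriction of a tame ordering to an induced subgraph is tame. A tame ordering also satisfies

$$AFk(\sigma)+\sum_{x\in Y}Fk(x,\sigma)\le h|Y|+k\quad\text{for all }Y\subseteq X.\tag{E3}$$

**Lemma 1:** *Some optimal ordering keeps every class of twins consecutive. If $LAP(G)\le LB_h(G)+k$, then every optimal ordering is tame.*

**Proof:** The first claim is a standard exchange argument. Take an optimal ordering and a class $C$ of twins. Choose $u\in C$ lying in the fewest bad triples that meet $C$ only once, and move the rest of $C$ next to $u$. The number of bad triples meeting $C$ at most once does not grow, and no other triple is now bad. Classes which were consecutive remain so, and we may treat all classes in turn.

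The second claim follows from (E1), since $\max(0,Fk(x,\sigma)-h)\le Fk(x,\sigma)-\min(V(x),h)$. □

Let $uv$ be an edge, with $u$ before $v$. A vertex $w$ is *misplaced* for $uv$ if

- $w\in N[u]\setminus N[v]$ and $w$ follows $u$, or
- $w\in N[v]\setminus N[u]$ and $w$ precedes $v$.

The edge is *dirty* if it has a misplaced vertex, and *clean* otherwise. A misplaced vertex forms with $uv$ a bad fork rooted at $u$ or $v$. So, in a tame ordering, (E3) gives:

- **(P1)** An edge has at most $2q$ misplaced vertices.
- **(P2)** At most $2q$ of the vertices between the ends of an edge fail to be adjacent to both ends.
- **(P3)** A set $Y$ spans at most $2(h|Y|+k)$ dirty edges.

**Lemma 2:** *Let $z$ lie between two of its neighbours $a$ and $b$, and let $w$ be misplaced for neither $az$ nor $zb$. If $w\in N[a]\cap N[b]$, then $w\in N[z]$. If $w\notin N[a]\cup N[b]$, then $w\notin N[z]$.*

**Proof:** Say that $a$ precedes $b$. A counterexample to the first claim would precede $a$ and follow $b$. A counterexample to the second would both follow and precede $z$. □

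## III. Linking tame orderings: a common spanning tree

In this section and the next, $G$ is reduced, and $\sigma$ and $\tau$ are tame orderings of $G$.

**Lemma 3:** *Let $ab$ be an edge. Let $Z$ be the set of common neighbours of $a$ and $b$ which lie between them in $\sigma$ but not in $\tau$.*

1. *For at most two vertices $z\in Z$, the edges $az$ and $bz$ are both clean in both orderings.*
2. *The lengths of $ab$ in $\sigma$ and in $\tau$ differ by at most $240q^2$.*

**Proof:** Let $Z'$ consist of the vertices of $Z$ which follow both $a$ and $b$ in $\tau$. The other vertices of $Z$ precede both, and are handled symmetrically. Set

$$M=(N[a]\cap N[b])\ \cup\ \{w\in N[a]\,\triangle\, N[b]: w\text{ follows both }a\text{ and }b\text{ in }\tau\}.$$

Let $z\in Z'$, and let $w$ be misplaced for neither $az$ nor $bz$, in either ordering. We claim that

$$w\in N[z]\iff w\in M.\tag{E4}$$

If $w\notin N[a]\triangle N[b]$, this is Lemma 2 applied to $\sigma$. Otherwise, say $w\in N[a]\setminus N[b]$, and consider $\tau$. If $w\in N[z]$, then $w$ follows $z$, since it is not misplaced for $bz$. Hence $w\in M$. If $w\notin N[z]$, then $w$ precedes $a$, since it is not misplaced for $az$. Hence $w\notin M$. This proves (E4).

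If $az$ and $bz$ are clean in both orderings, then $N[z]=M$. As there are no twins, at most one $z\in Z'$ is of this kind. This proves 1.

In general, (P1) and (E4) give $|N[z]\triangle M|\le8q$. So $|N[z]\triangle N[z']|\le16q$ for all $z,z'\in Z'$.

Say that two vertices of $Z'$ *conflict* if they are non-adjacent or are joined by a $\sigma$-dirty edge. A non-adjacent pair forms a $\tau$-bad fork with root $a$, so there are at most $q$ such pairs. With (P3), there are at most $3q|Z'|$ conflicts. By Turán's theorem, $Z'$ contains $s\ge|Z'|/(6q+1)$ vertices without conflicts. Call them $z_1,\dots,z_s$ in the order of $\sigma$.

By Lemma 2, the sets $N[z_1]\triangle N[z_j]$ and $N[z_j]\triangle N[z_{j+1}]$ are disjoint. The second is not empty, so $|N[z_1]\triangle N[z_j]|$ increases strictly with $j$. Therefore $s\le16q+1$, which gives $|Z'|\le119q^2$ and $|Z|\le238q^2$.

By (P2), at most $240q^2$ vertices lie between $a$ and $b$ in $\sigma$ but not in $\tau$. Exchanging $\sigma$ and $\tau$ completes the proof of 2. □

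Give each edge $uv$ the weight $|\tau(u)-\tau(v)|$, and let $T$ be a minimum spanning tree of $G$. The heaviest edge of a triangle is never in $T$. This has two consequences.

- **(P4)** If $ab\in T$, no common neighbour of $a$ and $b$ lies between them in $\tau$. By (P2), the $\tau$-length of $ab$ is at most $2q+1$.
- **(P5)** No vertex $v$ has three $T$-neighbours which are pairwise adjacent in $G$. Indeed, two of them would lie on the same side of $v$ in $\tau$, against (P4).

The tree depends on $\tau$ only. Yet every part of it is short in $\sigma$.

**Theorem 1:** *Let $G$ be reduced, and let $T$ be obtained as above from a tame ordering. For every tame ordering $\sigma$ and every $Y\subseteq X$, there are at most $27(h|Y|+k)$ pairs $(ab,z)$ such that $a,b,z\in Y$, $ab\in T$, and $z$ lies between $a$ and $b$ in $\sigma$.*

**Proof:** For $z\in Y$, let $D_z$ be the set of $v\in Y$ such that $vz$ is an edge which is dirty in $\sigma$ or in $\tau$. By (P3), $\sum_z|D_z|\le8(h|Y|+k)$. We count the pairs in four cases.

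*Case 1: $\{a,b,z\}$ is not a triangle.* The triple is then bad for $\sigma$. By (E3), there are at most $h|Y|+k$ such pairs.

*Case 2: it is a triangle, and $a,b\notin D_z$.* By (P4) and Lemma 3, each edge $ab$ occurs in at most two such pairs. This gives at most $2|Y|$ pairs.

*Case 3: it is a triangle, and $a,b\in D_z$.* The tree $T$ has at most $|D_z|$ edges inside $D_z$. This gives at most $\sum_z|D_z|$ pairs.

*Case 4: it is a triangle, and exactly one end, say $b$, is in $D_z$.* Fix $z$ and $b$. All possible vertices $a$ are neighbours of $z$, and they lie on the same side of $z$ in $\sigma$. If two of them, $a$ and $a'$, were non-adjacent, then $a'$ would be misplaced for the clean edge $az$. So they are pairwise adjacent, and by (P5) there are at most two. This gives at most $2\sum_z|D_z|$ pairs.

The total is at most $25(h|Y|+k)+2|Y|$, and $h\ge1$. □

## IV. Listing the prefixes of tame orderings

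Let $S$ be a prefix of $\sigma$ other than $\emptyset$ and $X$. It is determined, up to complement, by the edges of $T$ which leave it. We first locate these edges roughly.

**Lemma 4:** *There are two vertices, possibly equal, such that each end of each edge of $T$ leaving $S$ is at $\tau$-distance $O(q^4)$ from one of them.*

**Proof:** By (P4) and Lemma 3, the edges of $T$ have $\sigma$-length at most $\lambda=243q^2$. Call a gap of $\sigma$ *spoiled* if it is crossed by an edge of $T$ which belongs to a $\sigma$-bad anti-fork. At most $k\lambda$ gaps are spoiled.

Suppose that two edges $ab$ and $a'b'$ of $T$ cross an unspoiled gap, with left ends $a$ and $a'$, and with $\sigma(a)\le\sigma(a')$. Either $a'=a$, or $a'$ lies between $a$ and $b$ and is therefore adjacent to one of them. In the latter case, the joining edge has $\sigma$-length at most $\lambda$, hence $\tau$-length at most $2\lambda$ by Lemma 3. So the ends of all edges of $T$ crossing one unspoiled gap are within $\tau$-distance $4\lambda$ of each other.

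Let $W$ be the maximal interval of $\sigma$ which contains the last vertex of $S$ and whose inner gaps are all spoiled. Then $|W|\le k\lambda+1$. If $W=X$, we are done. Otherwise, $W$ is bounded by one or two unspoiled gaps.

An edge of $T$ leaving $S$ crosses one of these gaps or has an end in $W$. As $T$ is connected, each vertex of $W$ is joined, by a path of $T$ inside $W$, to an edge of $T$ crossing one of these gaps. That path has total $\tau$-length at most $|W|(2q+1)=O(q^4)$. We conclude by choosing, for each of these gaps, an end of an edge of $T$ which crosses it. □

Fix a closed walk which uses each edge of $T$ twice. For each power of two $t$, cut its sequence of steps into consecutive *$t$-blocks* of $t$ steps, the last one being possibly shorter. A block is *marked* if one of its steps joins $S$ and $X\setminus S$.

**Lemma 5:** *There are $O(h+\sqrt{k/t})$ marked $t$-blocks.*

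**Proof:** Let $r$ be the number of marked blocks with exactly $t$ steps, and set $L=\lfloor rt/8\rfloor$. Consider the window made of the last $L$ vertices of $S$ and the first $L$ vertices of $X\setminus S$, truncated at the ends of $\sigma$.

The window spans at most $2L$ edges of $T$, so at most $4L/t\le r/2$ of the $r$ blocks stay inside it. Hence at least $r/4$ of them leave it on the same side. Let $W$ be the set of the $L$ window vertices on that side.

For each $z\in W$, each of these blocks visits $z$ or has a step passing over $z$. The $r$ blocks make at most $2rt$ visits, and each edge gives two steps. So there are at least $(rL/4-2rt)/2$ pairs made of an edge of these blocks and a vertex of $W$ between its ends.

Apply Theorem 1 to the set $Y$ formed by $W$ and the vertices of the $r$ blocks. Since $|Y|\le3rt$, we get

$$rL/8-rt\le27(3hrt+k).$$

As $L\ge rt/8-1$, this gives $r^2t/64\le83hrt+27k$, and the result follows. □

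**Theorem 2:** *Given a reduced graph and one tame ordering of it, we can list $2^{O(\sqrt k+h\log(h+1))}n^2$ sets which include every prefix of every tame ordering. This takes time $2^{O(\sqrt k+h\log(h+1))}n^{O(1)}$.*

**Proof:** We list $\emptyset$ and $X$. We compute $T$ and the walk, and let $t_0$ be the least power of two with $t_0\ge k$. Any other prefix $S$ is described by the following data.

1. The two vertices of Lemma 4. There are $n^2$ choices, and each leaves $O(q^4)$ steps which may join $S$ and $X\setminus S$.
2. The marked $t_0$-blocks. There are $O(h)$ of them by Lemma 5, so there are $q^{O(h)}$ choices.
3. For each marked $t$-block, with $t=t_0,t_0/2,\dots,2$, two bits telling which of its halves are marked. Summing Lemma 5 over $t$ gives $O(h\log(2k)+\sqrt k)$ bits.
4. One bit telling whether the walk starts in $S$.

These data give the marked 1-blocks, and following the walk then recovers $S$. We try all such data.

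It remains to check that $h\log q=O(\sqrt k+h\log(h+1))$. If $k\le h^4$, then $\log q=O(\log(h+1))$. Otherwise $h\log q\le k^{1/4}\log(2k)=O(\sqrt k)$. □

**Remark:** The term $\sqrt k$ cannot be improved in this count. Every ordering of a star with $\lfloor\sqrt k\rfloor$ leaves is tame.

## V. An exact algorithm for LAP

Theorem 2 needs one tame ordering as input. We obtain it by iterative compression.

**Lemma 6:** *In time $2^{O(\sqrt k+h\log(h+1))}n^{O(1)}$, we can find a tame ordering of a reduced graph $R$, or establish that none exists.*

**Proof:** We grow induced subgraphs $R_1\subset\dots\subset R_n=R$, one vertex at a time, so that each is connected and has at most one pair of twins. If $R_i$ has no twins, we add any vertex with a neighbour in $R_i$. If it has a pair of twins, we add a vertex adjacent to exactly one of them, which exists because $R$ is reduced. In both cases no two old vertices are twins in $R_{i+1}$, so the property is preserved.

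Suppose that we know a tame ordering of $R_i$. Delete one vertex of its pair of twins, if there is one. The remaining graph $R_i'$ is reduced, and we apply Theorem 2 to it. To each listed set we add, in all possible ways, some of the at most two vertices of $R_{i+1}$ outside $R_i'$. Since tameness is inherited by induced subgraphs, the resulting family contains every prefix of every tame ordering of $R_{i+1}$.

Assign each bad triple to its root. The left side of (E2) then becomes a sum over vertices $x$ of terms which depend only on $x$ and on the set $S$ of vertices before $x$. Use this term as the cost of an arc from $S$ to $S\cup\{x\}$, whenever both sets are in the family. A shortest path from $\emptyset$ to the full set gives a tame ordering of $R_{i+1}$ if there is one. If there is none, then $R$ has none. □

**Theorem 3:** *Given any graph $G$ and integers $h,k\ge0$, we can decide whether $LAP(G)\le LB_h(G)+k$, and if so compute an optimal ordering, in deterministic time*

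$$2^{O(\sqrt k+h\log(h+1))}\,n^{O(1)}.$$

**Proof:** One can decide in time $O(2^jm^2)$ whether a graph with $m$ edges can be made bipartite by deleting at most $j$ edges [12]. Applying this to each $H(x)$, for $j\le h$, gives $LB_h(G)$.

Suppose first that $LAP(G)\le LB_h(G)+k$. Both $LAP$ and $LB_h$ are additive over connected components, and $LAP\ge LB_h$ on each component. So each component satisfies the same hypothesis, and we may assume that $G$ is connected. While constructing the ordering, we raise $h$ or $k$ to 1 if it is 0. This preserves the hypothesis.

Let $R$ be induced by one vertex from each class of twins. This graph is reduced. By Lemma 1, some optimal ordering of $G$ is obtained from a tame ordering of $R$ by expanding each vertex into its class. Lemma 6 and Theorem 2 provide a family which contains all prefixes of that ordering of $R$.

The total edge length of an ordering is the sum, over its prefixes, of the number of edges leaving the prefix. Join two sets $S$ and $S\cup\{x\}$ of the family by an arc. Its cost is the part of this sum incurred in $G$ while the class of $x$ is placed after the classes of $S$. Every path from $\emptyset$ to the full set describes an ordering of $G$, and the cost of the path is its total edge length. So a shortest path gives an optimal ordering.

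On an arbitrary input, we run the same procedure. If it returns an ordering with $BG\le LB_h(G)+k$, for the original $h$ and $k$, then the hypothesis holds and the ordering is optimal. Otherwise the hypothesis fails. □

Trying $k=0,1,2,\dots$ in turn gives the following.

**Corollary 1:**

1. *On all graphs, LAP is solvable in time $2^{O(\sqrt k)}n^{O(1)}$, where $k=LAP(G)-Tr(G)$.*
2. *On all graphs, LAP is solvable in time $2^{O(\sqrt k+h\log(h+1))}n^{O(1)}$, where $k=LAP(G)-LB(G)$ and $h=\max_xV(x)$.*

**Remark:** In the second statement, $h\le\Delta^2/4$ for graphs of maximum degree $\Delta$. Also, $h=0$ when every neighbourhood is a union of two cliques, as in line graphs and proper circular-arc graphs.

## VI. The case of interval graphs: the uncapped bound

### A. Deciding Whether the Bound Is Attained

The next result shows that the dependence on $h$ in Corollary 1 cannot be removed unless P = NP. The use of *3-Partition* for LAP on interval graphs goes back to [3].

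**Theorem 4:** *It is NP-hard to decide whether an interval graph $G$ satisfies $LAP(G)=LB(G)$.*

**Proof:** In *3-Partition*, we are given $3m$ integers $s_i$ with $B/4<s_i<B/2$ and sum $mB$, and we must split them into $m$ groups of sum $B$. This is NP-complete with unary input [2]. We assume that $m\ge2$, and that each $jB$, $1\le j<m$, is the sum of some of the $s_i$. Dynamic programming checks the latter condition, and the answer is negative if it fails.

Set $\ell_j=1+(m-j)B$ and $r_j=1+jB$. The graph $G$ is defined by the following intervals:

- for each $i$, an *item* made of $s_i$ copies of the point $i$;
- *markers* $x_j=[-\ell_j,\,3m+r_j]$, for $1\le j<m$;
- $u_a=[-\ell_1,-a]$ for $1\le a\le\ell_1$;
- $v_a=[3m+a,\,3m+r_{m-1}]$ for $1\le a\le r_{m-1}$.

Let $L_j=\{u_a:a\le\ell_j\}$ and $R_j=\{v_a:a\le r_j\}$. The graph $H(x_j)$ contains a complete multipartite graph on $2(mB+1)$ vertices, whose parts are $L_j$, $R_j$ and the items. Its other edges join markers $x_i$ with $i>j$ to $L_j$, and markers $x_i$ with $i<j$ to $R_j$.

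A cut contains at most $(mB+1)^2$ edges of the multipartite graph. Equality holds exactly when it halves these vertices and splits no part. Put on one side $L_j$, some items of total size $jB$, and the markers $x_i$ with $i<j$. This gives equality and cuts all other edges. Hence this cut is maximum, and every maximum cut gives equality.

By (E1), $BG(G,\sigma)=LB(G)$ exactly when $\sigma$ has no bad anti-fork and each vertex $x$ defines a maximum cut of $H(x)$.

Suppose that such a $\sigma$ exists. Since $\ell_j+r_j>mB+1$, each $x_j$ separates $L_j$ from $R_j$. We may assume that $u_1$ precedes $v_1$. Then no marker splits an item, and the items before $x_j$ have total size $jB$. This solves the *3-Partition* instance.

Conversely, take a solution, and renumber the items so that each group is consecutive. Place first the $u_a$ by decreasing index. Then place the groups, with $x_j$ after the $j$-th group. End with the $v_a$ by increasing index.

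Disjoint intervals appear in their order on the line, so no anti-fork is bad. Each marker defines the maximum cut described above. An item vertex is the root of no fork. A fork with root $u_a$ consists of a marker and some $u_b$ with $b>a$, so it is not bad. The same holds for $v_a$. Hence $BG(G,\sigma)=LB(G)$. □

### B. Max Cut on Complements of Interval Graphs

We use an auxiliary problem.

> ***Priced Selection*:** Given a family of intervals with integer prices $g_v$, choose a subfamily $S$ which maximizes $\Phi(S)=\sum_{v\in S}g_v-e(S)$. Here $e(S)$ is the number of pairs of disjoint intervals in $S$.

**Lemma 7:** *Priced Selection with unary prices reduces in polynomial time to Max Cut on complements of interval graphs.*

**Proof:** For signs $\xi_v=\pm1$ on a family of intervals, let $Q(\xi)$ be the sum of $\xi_u\xi_v$ over all disjoint pairs. Solving *Max Cut* on the complement of the interval graph means minimizing $Q$.

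Let $\beta_v$ be the number of intervals disjoint from $v$, minus $2g_v$. With $S=\{v:\xi_v=1\}$, expanding gives

$$Q(\xi)+\sum_v\beta_v\xi_v=\text{constant}-4\Phi(S).\tag{E5}$$

We add intervals which produce the linear term. We may assume that the given intervals $1,\dots,n$ have left ends $o_1<\dots<o_n$, all positive. Set $o_0=\beta_0=0$.

For each $j$, add $|\beta_j-\beta_{j-1}|$ intervals, called *rays*, which end strictly between $o_{j-1}$ and $o_j$. They start at $-1$ if $\beta_j>\beta_{j-1}$, and at $-2$ otherwise. Let $n'$ be the number of intervals so far, and let $Z=7n'$. Add three *anchors*, made of $Z$, $3Z$ and $2Z$ copies of the points $-3$, $-2$ and $-1$ respectively.

The new function $Q'$ is affine in the sum of the signs of each anchor. So some minimizer gives each anchor a single sign, say $\eta_1,\eta_2,\eta_3$. Pairs of anchor points then contribute

$$Z^2\big((\eta_1+3\eta_2+2\eta_3)^2-14\big)/2.$$

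This equals $-7Z^2$ for $\eta=\pm(1,-1,1)$, and is at least $-5Z^2$ otherwise. There are at most $6Zn'+n'^2/2<Z^2$ other pairs. So, after changing all signs if needed, $\eta=(1,-1,1)$.

The anchors now cancel on every original interval. The anchor points disjoint from a ray have total sign $-2Z$ if the ray starts at $-1$, and $Z$ if it starts at $-2$. Since $Z>n$ and the rays meet each other, these rays take the signs $+1$ and $-1$ respectively. The rays disjoint from interval $j$ thus have total sign $\beta_j$. Hence $\min Q'$ differs from the minimum of (E5) by a known constant. □

**Theorem 5:** *Unless FPT = W[1], no polynomial time algorithm solves Max Cut on complements of interval graphs, and none computes $LB(G)$ on interval graphs.*

**Proof:** Adding a universal vertex to an interval graph $G$ gives an interval graph. It increases $LB$ by $\binom n2$ minus the maximum cut value of the complement of $G$. So the second claim follows from the first.

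We reduce from the W[1]-complete problem [13] of deciding whether a graph $\Gamma$ on $\{1,\dots,\nu\}$ has a clique of size $\kappa$. We assume $\nu\ge\kappa\ge2$. Square brackets around a condition denote its 0/1 value.

*Step 1: from cliques to threshold conditions.* Take variables $y_j,y'_j\in\{1,\dots,\nu\}$ for $1\le j\le\kappa$. Set $\delta_j=y_j+y_j'-\nu-1$ and

$$F=\sum_{i<j}[y_i\text{ is adjacent to }y_j\text{ in }\Gamma]-\sum_j\Big(2\delta_j\sum_{i<j}y_i+2\kappa\nu\,\delta_j^2\Big).$$

Each subtracted term is non-negative, and it vanishes when $y_j'=\nu+1-y_j$. So $\max F=\binom\kappa2$ if and only if the clique exists.

The function $F$ is a sum of one-variable terms and of two-variable terms $\varphi(s,t)$. The latter have the forms $[s\text{ is adjacent to }t]-2st$, or $-2st$, or $-4\kappa\nu st$. In each case,

$$\gamma_{ab}=\varphi(a,b)-\varphi(a-1,b)-\varphi(a,b+1)+\varphi(a-1,b+1)\ge0.$$

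By telescoping, $\varphi(s,t)$ equals $\sum_{a\ge2,\,b<\nu}\gamma_{ab}[s\ge a][t\le b]$ plus one-variable terms. Up to a constant, a one-variable term is a non-negative integer combination of the functions $[s=a]$.

Rename the variables $z_1,\dots,z_K$, with $K=2\kappa$. Up to a known constant, $F$ counts the satisfied conditions in a list of $p=\nu^{O(1)}$ conditions, repetitions being allowed. Each condition reads "$z_i\ge a$ and $z_j\le b$", where either $i<j$, or $i=j$ and $a=b$. Let $OPT$ be the largest number of conditions which can hold together.

*Step 2: the intervals.* Set

$$\Lambda=p^2(K+1)2^{K+2},\quad w_i=2^i\Lambda,\quad\Omega=\sum_{i=1}^Kw_i,\quad c=p\Lambda2^{K+1}.$$

Then $c>p\Omega$ and $\Lambda^2/2\ge c(K+1)$. We create two kinds of intervals.

- For each $i\le K$ and $a\le\nu$, a *pile* of $w_i$ copies of the point $i\nu+a$. Each copy has the integer price $\Omega-w_i/2-c/w_i$.
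- For each condition, a *link* $[i\nu+a,\,j\nu+b]$. Its price is $\Lambda+\sum_{l<i}w_l+\sum_{l>j}w_l$, which is at most $\Omega$.

*Step 3: the optimal selections.* The function $\Phi$ is affine in the number of points taken from a pile. So some optimal selection takes each pile entirely or not at all. If it takes $\mu$ piles of total size $A$, these alone contribute

$$\Omega^2/2-(A-\Omega)^2/2-c\mu.$$

With exactly one pile for each $i$, this equals $\Phi_0=\Omega^2/2-cK$.

In every other case it is at most $\Phi_0-c$. Indeed, if $A\ne\Omega$, then $|A-\Omega|\ge\Lambda$. If $A=\Omega$, then repeatedly merging equal powers of two leads to the binary expansion of $\Omega/\Lambda$, which has $K$ terms. At least one merge is needed, so $\mu\ge K+1$.

The links add less than $c$. So the selection takes exactly one pile for each $i$, say at the point $i\nu+z_i$. The price of a link, minus the number of selected pile points disjoint from it, is then

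$$\Lambda-w_i[z_i<a]-w_j[z_j>b].$$

This equals $\Lambda$ if the condition of the link holds, and is negative otherwise. There are fewer than $\Lambda$ pairs of links. Therefore

$$OPT=\big\lceil(\max\Phi-\Phi_0)/\Lambda\big\rceil.$$

The number of intervals and the absolute values of the prices are at most $2^{O(\kappa)}\nu^{O(1)}$. By Lemma 7, a polynomial time algorithm for *Max Cut* on complements of interval graphs would solve the clique problem in time $2^{O(\kappa)}\nu^{O(1)}$. □

## VII. Conclusion

LAP is fixed-parameter tractable in its distance to the Quilliot–Rebaine bound together with the largest *Max Cut* term, and the dependence on that distance is subexponential. The second parameter cannot be dropped unless P = NP, even for interval graphs.

Theorem 5 relies on FPT ≠ W[1] and is not an NP-hardness result. We have not tried to optimize the constants of the algorithm. Natural next questions are whether LAP above the triangle bound has a polynomial kernel, and whether Theorem 3 extends to weighted edges.

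## References

1. Quilliot A., Rebaine D. (2014): Exact and approximation algorithms for linear arrangement problems, *Proc. FedCSIS 2014*, ACSIS 2, pp. 493–500.
2. Garey M.R., Johnson D.S. (1979): *Computers and Intractability*, Freeman.
3. Cohen J., Fomin F., Heggernes P., Kratsch D., Kucherov G. (2006): Optimal linear arrangement of interval graphs, *Proc. MFCS 2006*, pp. 267–279.
4. Safro I. (2006): The minimum linear arrangement problem on proper interval graphs, arXiv:cs/0608008.
5. Gutin G., Rafiey A., Szeider S., Yeo A. (2007): The linear arrangement problem parameterized above guaranteed value, *Theory of Computing Systems* 41, pp. 521–538.
6. Gutin G., Mnich M. (2022): A survey on graph problems parameterized above and below guaranteed values, arXiv:2207.12278.
7. Quilliot A., Rebaine D., Toussaint H. (2018): Lower and upper bounds for the linear arrangement problem on interval graphs, *RAIRO Operations Research* 52, pp. 1123–1145.
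8. Adhikary R., Bose K., Mukherjee S., Roy B. (2021): Complexity of maximum cut on interval graphs, *Proc. SoCG 2021*, arXiv:2006.00061.
9. Fomin F.V., Pilipczuk M. (2013): Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph, *Proc. ESA 2013*, arXiv:1301.7314.
10. Reed B., Smith K., Vetta A. (2004): Finding odd cycle transversals, *Operations Research Letters* 32, pp. 299–301.
11. Roberts F.S. (1971): On the compatibility between a graph and a simple order, *Journal of Combinatorial Theory B* 11, pp. 28–38.
12. Guo J., Gramm J., Hüffner F., Niedermeier R., Wernicke S. (2006): Compression-based fixed-parameter algorithms for feedback vertex set and edge bipartization, *Journal of Computer and System Sciences* 72, pp. 1386–1396.
13. Downey R.G., Fellows M.R. (1995): Fixed-parameter tractability and completeness II: on completeness for W[1], *Theoretical Computer Science* 141, pp. 109–131.
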